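# Sharp limits to consistency a posteriori in misspecified exponential models of infinite dimension

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Berk (1970) proved that the posterior in a finite-dimensional exponential model, correct or not, concentrates on the best-fitting parameters. He needed only a first moment, an interior condition and a prior that becomes proper. We determine what survives when the sufficient statistic lies in $\ell_2$ and the coefficients are a priori i.i.d., symmetric and of finite variance. An analogue of the interior condition is assumed throughout.

Consistency holds for all bounded statistics if and only if the coefficient tail is lighter than $\exp(-ct\ln t)$ for every $c$. In particular a Laplace prior can fail, even when the true density is within a factor 3 of its best approximation. Raising the likelihood to a power $\gamma_n\le1$, with $n\gamma_n\to\infty$, repairs the Laplace prior for all bounded statistics if and only if $\gamma_n\ln n\to0$. For coefficient densities proportional to $\exp(-|t|^r/r)$, $1<r\le2$, the law of the norm of the statistic guarantees consistency if and only if it has a finite moment of order $r/(r-1)$.

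## 1. Introduction

The observations $X,X_1,X_2,\dots$ are i.i.d. with law $F$. They are analysed with densities

$$p(x\mid\theta)=\exp\Big\{\lambda_0(\theta)+\sum_i\theta_i a_i(x)\Big\}\tag{1.1}$$

relative to a $\sigma$-finite measure $\mu$, and $F$ need not belong to this family. Put $\lambda(\theta)=E\ln p(X\mid\theta)$. For a finite sum in (1.1), Corollary 4.2 of Berk (1970) shows that the posterior settles where $\lambda$ is nearly maximal. Once the posterior is proper, the tails of the prior play no part. We ask how far this extends to infinite sums with a random series prior.

A heuristic calculation suggests the answer. A sample of size $n$ can be expected to miss one of a long list of cells, each of probability about $(\ln n)/n$. Suppose each cell has its own coefficient. Moving the coefficient of an empty cell to about $n/\ln n$ lowers $\lambda$ by a constant, and the sample does not reveal the loss. In an incorrect model the same move can improve the fit elsewhere, multiplying the likelihood by $e^{cn}$. The prior must therefore charge more than any $e^{cn}$ for a coefficient of order $n/\ln n$. This points to the tail $\exp(-t\ln t)$ as the boundary. The main work is to show that no other arrangement of the $a_i$ is worse, without losing even an iterated logarithm.

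For correct models, exponential series and Gaussian priors are treated by Barron, Schervish and Wasserman (1999) and van der Vaart and van Zanten (2008). Agapiou, Dashti and Helin (2021) treat tails between the Laplace and the normal. For incorrect models, Kleijn and van der Vaart (2006), Shalizi (2009), De Blasi and Walker (2013) and Ramamoorthi, Sriram and Martin (2015) give sufficient conditions involving coverings, sieves or summability of prior masses. The conditions below require no such verification and no smoothness of the $a_i$. They are also necessary for the classes of models considered.

Inconsistency under misspecification was exhibited by Grünwald and Langford (2007). Grünwald and van Ommen (2017) study tempering as a remedy. Loss that the sample does not reveal is what the witness condition of Grünwald and Mehta (2020) is designed to exclude. I have not found the thresholds below in earlier work.

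Section 2 reduces consistency to a uniform law of large numbers. Section 3 proves the inequality behind that law. Section 4 states the three thresholds and proves sufficiency. The examples in Section 5 prove necessity.

**1.1 Definitions and assumptions.**

(a) The statistic $a=(a_1,a_2,\dots)$ is measurable with values in $\ell_2$, whose norm is written $|\cdot|$. It is *bounded* if $\sup_x|a(x)|<\infty$.

(b) $\Theta=\mathbb R^\infty$ and the prior is $P=\nu^\infty$, where $\nu$ is symmetric, nondegenerate and of finite variance. Deterministic weights in the series are absorbed in the $a_i$. For $v\in\ell_2$, the series $\theta'v=\sum\theta_iv_i$ converges a.e. $[P]$. We require $\lambda_0$ to be finite a.e. $[P]$.

(c) We assume $E|a(X)|<\infty$, and put
$$\xi=a(X)-Ea(X),\qquad S_n=\xi_1+\dots+\xi_n,\qquad N(\theta)=E|\theta'\xi|.$$
The average log likelihood is then $l_n(\theta)=\lambda(\theta)+\theta'S_n/n$.

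(d) $P\sup_A$ is the essential supremum over $A$. Put $\lambda^*=P\sup_\Theta\lambda$ and $A_\delta=\{\lambda\ge\lambda^*-\delta\}$.

(e) The pair $(p,F)$ is *admissible* if (a)–(c) hold and, for some $\kappa>0$,
$$P\sup{}_\Theta\,(\lambda+\kappa N)<\infty.\tag{1.2}$$

(f) For constants $0<\gamma_n\le1$ with $n\gamma_n\to\infty$, $\mathbf P_n$ is the probability measure proportional to $\exp\{n\gamma_nl_n\}\,dP$. The ordinary posterior has $\gamma_n=1$. We call $\mathbf P_n$ *consistent* if, with probability one, it is eventually defined and $\mathbf P_nA_\delta\to1$ for all $\delta>0$.

(g) $\Psi(t)=|t|\ln(1+|t|)$, an even convex function. KL denotes Kullback–Leibler divergence. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Preliminaries

Condition (1.2) replaces Berk's interior condition. In finite dimension he assumes that $a(X)$ lies in the linear span of
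$$D=\{\alpha:P\sup(\lambda_0+\theta'\alpha)<\infty\},$$
and that $Ea(X)$ is interior to $D$ in that span. If $e_1,\dots,e_k$ is a basis of the span, then $N(\theta)\le C\max_i|\theta'e_i|$, and $Ea(X)\pm\kappa Ce_i\in D$ for small $\kappa$. So his condition implies (1.2). In any dimension, finite divergence also implies it.

**Lemma 2.1.** *Assume 1.1(a)–(c). If $\mathrm{KL}(F,p(\cdot\mid\theta))<\infty$ on a set of positive prior measure, then (1.2) holds with $\kappa=1/2$.*

*Proof.* Let $f=dF/d\mu$. Since $\ln p(X\mid\theta)$ is integrable for almost every $\theta$, the hypothesis makes $\ln f(X)$ integrable.

Put $g=\ln[p(X\mid\theta)/f(X)]$. Then $Ee^g\le1$, so $Eg^+\le1$ and $Eg\le0$. Hence
$$E|g-Eg|=2E(g-Eg)^+\le2-2Eg.$$
Now $Eg=\lambda(\theta)-E\ln f$ and $\theta'\xi=(g-Eg)+(\ln f-E\ln f)$. Thus $N\le C-2\lambda$. ∎

For the rest of this section, suppose that $K(s)=\ln\int e^{st}\,d\nu(t)$ is finite near $0$. For finitely supported sequences $h$, define
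$$\varphi(t)=\sup_s\{st-K(s)\},\qquad I(h)=\sum_i\varphi(h_i).$$
Since $K(s)\le Cs^2$ near $0$,
$$\varphi(t)\ge c\min(t^2,|t|).\tag{2.1}$$
Let
$$H_n=\{h\text{ finitely supported}: I(h)\le n\gamma_n,\ N(h)\le1\},\qquad \|v\|_n=\sup_{h\in H_n}h'v.$$
The set $H_n$ is convex, symmetric and bounded in $\ell_2$.

**Lemma 2.2.** *Let $(p,F)$ be admissible, and suppose $\|S_n\|_n/n\to0$ a.s. Then, for each $A$ with $PA>0$,*
$$\frac1{n\gamma_n}\ln\int_A e^{n\gamma_nl_n}\,dP\to P\sup{}_A\lambda\quad\text{a.s.}\tag{2.2}$$
*In particular, $\mathbf P_n$ is consistent.*

*Proof.* Write $\Delta_n=\|S_n\|_n/n$, and take $n$ so large that $\Delta_n\le\min(1,\kappa)$. If $I(h)<\infty$, dividing $h$ by $\max\{1,I(h)/(n\gamma_n),N(h)\}$ puts it in $H_n$. Hence the concave function
$$G(\theta)=\gamma_n\theta'S_n-n\gamma_n\Delta_nN(\theta)$$
satisfies $G(h)\le n\gamma_n\Delta_n+I(h)$.

Let $B$ be a large cube in $\mathbb R^d$. Let $Q$ be the probability measure proportional to $1_Be^G\,d\nu^d$, and let $h$ be its mean. The entropy inequality gives $\mathrm{KL}(Q,\nu^d)\ge s'h-\sum K(s_i)$ for all $s$, so $\mathrm{KL}(Q,\nu^d)\ge I(h)$. By Jensen's inequality,
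$$\ln\int_Be^G\,d\nu^d=\int G\,dQ-\mathrm{KL}(Q,\nu^d)\le n\gamma_n\Delta_n.$$
Let $B$ increase to $\mathbb R^d$. The values of $N$ at the truncations of $\theta$ converge to $N(\theta)$ in $L^1(P)$. So Fatou's lemma along a subsequence of $d$ gives
$$\int e^G\,dP\le e^{n\gamma_n\Delta_n}.$$

Put $\lambda_A=P\sup_A\lambda$ and $b=\Delta_n/\kappa$. By (1.2), $\lambda\le(1-b)\lambda_A+b(C-\kappa N)$ a.e. on $A$. Therefore
$$n\gamma_nl_n\le n\gamma_n\{(1-b)\lambda_A+bC\}+G$$
there, which gives the upper bound in (2.2).

The lower bound follows Berk's argument. By the strong law and Fubini's theorem, with probability one $l_n\to\lambda$ a.e. $[P]$. Consequently $\liminf P(A\cap\{l_n>\lambda_A-\delta\})>0$ for every $\delta>0$, and we use $n\gamma_n\to\infty$. ∎

We also use two inequalities from Einmahl and Li (2008). They are display (3.2), derived there from a bound of Klein and Rio, and Theorem 4, in the arXiv numbering. Let $Y_1,\dots,Y_n$ be independent and centered in a separable Banach space, and put
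$$W=\max_{k\le n}\Big\|\sum_{j\le k}Y_j\Big\|,\qquad m=E\Big\|\sum_{j\le n}Y_j\Big\|,\qquad V=\sup_{\|f\|\le1}\sum_jEf(Y_j)^2,$$
where $f$ ranges over linear functionals. Let $x>0$. If all $\|Y_j\|\le b$, then
$$\Pr(W\ge m+x)\le\exp\Big\{-\frac{x^2}{2V+(4m+3x)b}\Big\}.\tag{2.3}$$
If the norms have moments of order $s>2$, then
$$\Pr(W\ge2m+x)\le e^{-x^2/(3V)}+C_s\,x^{-s}\sum_jE\|Y_j\|^s.\tag{2.4}$$

## 3. An inequality for Rademacher sums

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair signs.

**Theorem 3.1.** *For $0<\beta<1$ there is a constant $C_\beta$ such that, for all $n$ and all $v_1,\dots,v_n$ in the unit ball of $\ell_2$,*
$$E\sup_h\Big\{\sum_j\varepsilon_jh'v_j-\beta\sum_j|h'v_j|-C_\beta\sum_i\Psi(h_i)\Big\}\le C_\beta n.\tag{3.1}$$
*The supremum is over all finitely supported $h$.*

*Remark.* The left side is an $L^1$ analogue of the offset complexity of Liang, Rakhlin and Sridharan (2015). The proof uses the PAC-Bayesian margin argument of Langford and Shawe-Taylor (2002) and McAllester (2003), together with Maurey's random sparsification (Pisier, 1981). We apply these at every height $u$ and integrate over $u$.

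*Proof.* By monotone convergence we may restrict to $h\in\mathbb R^d$ with $|h|\le T$, where $T>3$. Put $w_i=\sum_jv_{ji}^2$, so that $\sum w_i\le n$. Coordinates with $w_i=0$ may be discarded. Let $\delta=\beta/7$. Constants in this proof depend only on $\beta$.

*Random approximation.* Fix $u\ge3$ and put $s=\delta u/(4\sqrt{\ln u})$. Let $\pi_i(0)=1$, and let $\pi_i(m)=\min(1,w_im^2)$ for integers $m\ne0$. To $(B,Z)\in\mathbb Z^d\times\mathbb R^d$ associate the vector
$$\hat h_i=B_i/\pi_i(B_i)+Z_i.$$
We use two laws for $(B,Z)$. Under each, all components are independent.

Under $\Pi$, which does not depend on $h$, $Z_i$ is normal with mean $0$ and variance $s^2$. The variable $B_i$ equals $m$ with probability $\pi_i(m)|m|^{-5}$ for each integer $|m|>u$, and is otherwise $0$. Thus
$$\Pi(B_i\ne0)\le\min(1/2,\,Cw_i/u^2).$$

To define $Q_h$, put $m_i=0$ if $|h_i|\le u$, and $m_i=\operatorname{sign}(h_i)\lceil|h_i|\rceil$ otherwise. Under $Q_h$, $B_i$ equals $m_i$ with probability $\pi_i(m_i)$ and is otherwise $0$. The variable $Z_i$ is normal with mean $h_i-m_i$ and variance $s^2$.

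Define
$$\Gamma_u(h)=\frac n{u^2}+\frac{\ln u}{u^2}\sum_{|h_i|\le u}h_i^2+\sum_{|h_i|>u}\ln|h_i|.$$
The divergence contributed by $B_i$ is at most $5\ln\max(1,|m_i|)+Cw_i/u^2$. That contributed by $Z_i$ is $(h_i-m_i)^2/(2s^2)$. Hence
$$\mathrm{KL}(Q_h,\Pi)\le C\Gamma_u(h).\tag{3.2}$$

Under $Q_h$, the error $(\hat h-h)'v_j$ is the sum of a centered normal part and a centered part due to $B$. The normal part has variance at most $s^2$, so it exceeds $\delta u/2$ in absolute value with probability at most $2/u^2$. The variances of the other parts, summed over $j$, equal
$$\sum_iw_im_i^2\,\frac{1-\pi_i(m_i)}{\pi_i(m_i)}\le\#\{i:|h_i|>u\}.$$
Chebyshev's inequality now gives
$$\sum_jQ_h\big(|(\hat h-h)'v_j|>\delta u\big)\le C\Gamma_u(h).\tag{3.3}$$

*A bound at one height.* Let $\sigma_u(t)=\operatorname{sign}(t)1(|t|>u)$, and put
$$V_u(g)=\sum_j\{\varepsilon_j\sigma_u(g'v_j)-\delta|\sigma_u(g'v_j)|\}.$$
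For fixed $g$ we have $Ee^{2\delta V_u(g)}\le1$, because $\cosh2\delta\le e^{2\delta^2}$. Therefore
$$M_u=\frac1{2\delta}\ln\int e^{2\delta V_u(\hat h)}\,d\Pi$$
has $EM_u\le0$. By the entropy inequality and (3.2), simultaneously for all $h$,
$$\int V_u(\hat h)\,dQ_h\le M_u+C\Gamma_u(h).$$

If $|y-t|\le\delta u$, then $\sigma_u(y)=\sigma_u(t)$ unless $(1-\delta)u<|t|\le(1+\delta)u$. In that case they differ by at most $1$. Using (3.3) for the remaining event, we obtain
$$V_u(h)\le M_u+C\Gamma_u(h)+2\,\#\{j:(1-\delta)u<|h'v_j|\le(1+\delta)u\}.\tag{3.4}$$

*Integration.* For $|t|\le T$, the integral $\int_3^T\sigma_u(t)\,du$ is within $3$ of $t$. The set of $u$ with $(1-\delta)u<|t|\le(1+\delta)u$ has length at most $3\delta|t|$. Direct integration also gives
$$\int_3^\infty\Gamma_u(h)\,du\le n+C\sum_i\Psi(h_i).$$
Integrating (3.4) over $[3,T]$ therefore yields
$$\sum_j\varepsilon_jh'v_j\le7\delta\sum_j|h'v_j|+C\sum_i\Psi(h_i)+Cn+\int_3^TM_u\,du.$$
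The last term does not depend on $h$ and has nonpositive expectation. ∎

If $|v_j|\le t$ and $L>0$, applying the theorem to $v_j/t$ and $th/L$ gives
$$E\sup_h\Big\{\sum_j\varepsilon_jh'v_j-\beta\sum_j|h'v_j|-C_\beta L\sum_i\Psi(th_i/L)\Big\}\le C_\beta Ln.\tag{3.5}$$

## 4. Convergence of $\mathbf P_n$

**Theorem 4.1.** *The ordinary posterior is consistent for every admissible pair with bounded $a$ if and only if*
$$\int e^{c\Psi(t)}\,d\nu(t)<\infty\quad\text{for every }c>0.\tag{4.1}$$
*If (4.1) fails, there is such a pair on a countable sample space, with $\mathrm{KL}(F,p(\cdot\mid\theta))<\infty$ a.e. $[P]$, for which $\mathbf P_{n_k}A_\delta\to0$ a.s. for some $\delta>0$ and a nonrandom sequence $n_k$.*

**Theorem 4.2.** *Let $\nu$ have density $e^{-|t|}/2$, and let $0<\gamma_n\le1$ with $n\gamma_n\to\infty$. Then $\mathbf P_n$ is consistent for every admissible pair with bounded $a$ if and only if $\gamma_n\ln n\to0$. Necessity again holds among pairs of finite divergence on a countable space.*

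**Theorem 4.3.** *Let $\nu$ have density proportional to $\exp(-|t|^r/r)$, where $1<r\le2$, and put $q=r/(r-1)$. Let $R$ be a positive random variable with finite mean. The ordinary posterior is consistent for every admissible pair in which $|a(X)|$ has the law of $R$ if and only if $ER^q<\infty$.*

*Remark.* Condition (4.1) excludes the Laplace law and even the symmetrized Poisson law. For a Gaussian prior, Theorem 4.3 says that Berk's first moment must be replaced by exactly a second moment. In all three theorems, sufficiency comes with the exact exponent (2.2).

Necessity is proved in Section 5. Sufficiency follows from Lemma 2.2 and the next proposition.

**Proposition 4.4.** *In each of the following cases, $\|S_n\|_n/n\to0$ a.s.*

*(a) $\gamma_n=1$, $a$ is bounded and (4.1) holds.*

*(b) $\gamma_n\ln n\to0$, $a$ is bounded and $K$ is finite near $0$.*

*(c) $\gamma_n=1$, $E|a(X)|^q<\infty$ and $\int e^{c|t|^r}d\nu<\infty$ for some $c>0$, with $r,q$ as in Theorem 4.3.*

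*Proof.* *The size of $H_n$.* Put $\rho_n=\sup_{H_n}|h|$. For a finite convex function $\Phi$ with conjugate $\Phi^*$, we have $K\le\Phi^*+\ln\int e^\Phi d\nu$. Hence
$$\varphi\ge\Phi-\ln\int e^\Phi\,d\nu.$$
We combine this with (2.1).

In case (a), it gives $\varphi\ge c\Psi$ and $\varphi(t)/\Psi(t)\to\infty$ as $|t|\to\infty$. So $\max_i|h_i|=o(n/\ln n)$ uniformly on $H_n$. Separating the coordinates at $\sqrt n$ gives
$$|h|^2\le Cn^{3/2}+Cn\max_i|h_i|/\ln n.$$
Thus $\rho_n=o(n/\ln n)$.

In case (b), (2.1) gives $\rho_n=O(n\gamma_n)=o(n/\ln n)$. On $H_n$ we also have $\Psi(h_i)\le C\varphi(h_i)\ln n$, so $\sup_{H_n}\sum\Psi(h_i)=o(n)$.

In case (c), $\varphi(t)\ge c\min(t^2,|t|^r)$, and so $\rho_n\le Cn^{1/r}$.

In all three cases,
$$\sup_{H_n}\sum_i\Psi(h_i)\le Cn.\tag{4.2}$$

*Convergence in mean.* We show that
$$E\|S_n\|_n=o(n).\tag{4.3}$$
Set $q=2$ in cases (a) and (b), and fix $0<\eta<1$. Choose a finite partition of the sample space such that the conditional expectation $\bar\xi$ of $\xi$ leaves a remainder $\zeta=\xi-\bar\xi$ with $E|\zeta|^q\le\eta^{q+1}$. Then $\Pr(|\zeta|>\eta)\le\eta$. On $H_n$ we have $E|h'\bar\xi|\le1$ and $E|h'\zeta|\le2$.

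Let $F_n$ be the empirical law, and let $B$ range over the cells of positive probability. Then
$$\Big\|\sum_j\bar\xi_j\Big\|_n\le n\max_B|F_nB/FB-1|,$$
which has mean $o(n)$.

Put $\mathcal R_n=E\|\sum_j\varepsilon_j\zeta_j\|_n$. Symmetrization and contraction (Ledoux and Talagrand, 1991) give
$$E\Big\|\sum_j\zeta_j\Big\|_n\le2\mathcal R_n,\qquad E\sup_{H_n}\sum_j|h'\zeta_j|\le2n+4\mathcal R_n.$$
In case (c) with $r=2$, we have $\mathcal R_n\le\rho_n(nE|\zeta|^2)^{1/2}\le C\eta n$, and (4.3) follows.

In the other cases, divide the values of $\zeta$ into groups $G_k$ on which $|\zeta|\le t_k$. Conditionally on the sample, apply (3.5) to each group with a scale $L_k$. For $\beta\le1/8$ this gives
$$\tfrac12\mathcal R_n\le2\beta n+C_\beta\Big\{n\sum_kL_k\Pr(\zeta\in G_k)+\sup_{H_n}\sum_i\sum_kL_k\Psi(t_kh_i/L_k)\Big\}.\tag{4.4}$$
Always take $G_0=\{|\zeta|\le\eta\}$ and $t_0=L_0=\eta$. By (4.2), this group contributes at most $C\eta n$ to the braces.

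In cases (a) and (b), use one further group, with $t_1=4\sup|a|$ and $L_1=L\ge\max(1,t_1)$. Its first contribution is at most $L\eta n$. For the second, note that
$$L\Psi(t_1t/L)\le\min\{t_1^2t^2/L,\ t_1\Psi(t)\}.$$
In case (b) the contribution is therefore $o(n)$. In case (a) the right side is at most $\omega(L)\varphi(t)$, where $\omega(L)\to0$ as $L\to\infty$. To see this, use the first bound for bounded $t$, and $\varphi/\Psi\to\infty$ for large $t$.

In case (c) with $r<2$, take $t_k=2^{k-1}$ and $L_k=Lt_k^q$ for $k\ge1$, where $L\ge1$. Let $G_1=\{\eta<|\zeta|\le1\}$, and let $G_k=\{t_k/2<|\zeta|\le t_k\}$ for $k\ge2$. The first contribution is at most $CL\eta n$. Since $q>2$ and $(q-1)(r-1)=1$, splitting the following sum at $t_k=z^{r-1}$ shows that
$$\sum_{k\ge1}t_k\ln(1+zt_k^{1-q})\le C\min(z,z^{r-1})\qquad(z>0).$$
Taking $z=|t|/L$ gives
$$\sum_{k\ge1}L_k\Psi(t_kt/L_k)\le CL^{1-r}\varphi(t).$$

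Thus, in each of these cases,
$$\limsup_nE\|S_n\|_n/n\le8\beta+4C_\beta\{CL\eta+\omega(L)\}$$
with $\omega(L)\to0$, where $C$ and $\omega$ do not depend on $\eta$. Let $\eta\to0$, then $L\to\infty$, then $\beta\to0$. This proves (4.3).

*Almost sure convergence.* We apply (2.3) and (2.4) with $\|\cdot\|_n$, whose dual unit ball is the closure of $H_n$. Fix $\delta>0$.

In cases (a) and (b), $\|\xi\|_n\le C\rho_n$. Since $N\le1$ on $H_n$, also $V\le Cn\rho_n$. By (2.3) and (4.3), for large $n$,
$$\Pr(\|S_n\|_n>2\delta n)\le e^{-c_\delta n/\rho_n}.$$
This is summable because $\rho_n=o(n/\ln n)$.

In case (c), let $n$ run through the powers of $2$. Almost surely, $\max_{j\le n}|\xi_j|\le n^{1/q}$ eventually. Let $Y_j$ be $\xi_j1(|\xi_j|\le n^{1/q})$ minus its mean. We have
$$nE\big[\|\xi\|_n1(|\xi|>n^{1/q})\big]\le CnE\big[|\xi|^q1(|\xi|>n^{1/q})\big]=o(n).$$
So the centering is negligible, and $E\|\sum_jY_j\|_n=o(n)$.

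Put $T_n=n^{-1/q}E[|\xi|^{q+1}1(|\xi|\le n^{1/q})]$. Then $\sum_kT_{2^k}\le CE|\xi|^q$, and
$$nE\|Y_1/n\|_n^{q+1}\le CT_n.$$
For $h\in H_n$ we also have $nE|h'Y_1/n|\le2$. Hölder's inequality between these two bounds gives $V/n^2\le CT_n^{1/q}$. With $s=q+1$ and $x=\delta n$, the right side of (2.4) is therefore at most $C_\delta T_n$.

By the Borel–Cantelli lemma, $\max_{k\le n}\|S_k\|_n=o(n)$ a.s. along the powers of $2$. Since $\|\cdot\|_k\le\|\cdot\|_n$ for $k\le n$, the proof is complete. ∎

## 5. Examples

### I. Empty cells

Let $x=(y,z)\in\{0,1,2,\dots\}\times\{-1,1\}$. For $i\ge1$, choose $f_i>0$, $b_i\ge\ln2$ and a bounded sequence $\eta_i>0$, subject to
$$\sum_{i\ge1}f_i(1+b_i)\le\delta_0:=10^{-8}.\tag{5.1}$$
Put $\mu_i=f_ie^{-b_i}$ and $d_i=2(f_i-\mu_i)$, so that $f_i\le d_i\le2f_i$.

Under both $\mu$ and $F$, the coordinates $y$ and $z$ are independent. Under $\mu$, cell $y=i$ has probability $\mu_i$ and $z$ has mean $0$. Under $F$, the cell has probability $f_i$ and $z$ has mean $1/2$. In each case cell $0$ takes the remaining mass. The statistic
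$$a_i(y,z)=\eta_i\{d_iz-1(y=i)\}$$
is bounded, and has the same mean under $F$ as under $\mu$.

Write $u_0=0$, $u_i=\eta_i\theta_i$, $\tau=\sum_{i\ge1}d_iu_i$ and $M=\sum_{i\ge0}\mu_ie^{-u_i}$. Each choice below will have $M<\infty$ a.e. $[P]$. Then
$$p(y,z\mid\theta)=\frac{e^{\tau z-u_y}}{M\cosh\tau},$$
$$-\lambda(\theta)=\mathrm{KL}(\mu,p(\cdot\mid\theta))=\sum_i\mu_iu_i+\ln M+\ln\cosh\tau.\tag{5.2}$$
Thus $\theta=0$, which gives the law $\mu$, is the unique best approximation to $F$. By (5.1), $\mathrm{KL}(F,\mu)<\infty$. Hence $\mathrm{KL}(F,p(\cdot\mid\theta))<\infty$ a.e. $[P]$, and the pair is admissible by Lemma 2.1.

Let $U=\{|\tau|\le0.001,\ M\le1.001\}$. The model gives the events $z=1$ and $y=0$ the probabilities $(1+\tanh\tau)/2$ and $\mu_0/M$. So $U$ corresponds to a weak neighborhood of $\mu$ in the model. By (5.2) and Pinsker's inequality,
$$\{\lambda\ge-5\delta_0\}\subset U.\tag{5.3}$$

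**Lemma 5.1.** *Put $x_i=1/(4d_i\eta_i)$. If the first $n$ observations miss cell $i\ge1$ and have $\bar z\ge0.45$, then*
$$\mathbf P_nU\le e^{-n\gamma_n/20}/\nu[x_i,2x_i].$$

*Proof.* The inequality $w\le b+e^{w-b}$ gives $f_ku_k^-\le f_kb_k+\mu_ke^{-u_k}$. On $U$, therefore, $\sum f_ku_k^-\le0.002$, and
$$\sum_kd_k|u_k|=\tau+2\sum_kd_ku_k^-\le0.009.$$
Now
$$l_n=(\tau\bar z-\ln\cosh\tau)-\frac1n\sum_ju_{y_j}-\ln M.$$

Take $\theta\in U$ and replace $\theta_i$ by any $t\in[x_i,2x_i]$. This increases $u_i$, so $M$ decreases. The middle term is unchanged, because cell $i$ is empty. The first term was at most $0.001$. The new value of $\tau$ lies in $[0.241,0.509]$, where the first term is at least $0.45\tau-\tau^2/2>0.07$. So $l_n$ rises by more than $1/20$.

Integrate over $\theta\in U$ with respect to $P$, and over $t$ with respect to $\nu$. Since $P$ is a product measure,
$$\nu[x_i,2x_i]\int_Ue^{n\gamma_nl_n}\,dP\le e^{-n\gamma_n/20}\int e^{n\gamma_nl_n}\,dP.$$
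The last integral is finite, since $p(x\mid\theta)\le1/\mu\{x\}$. ∎

Consider $m$ cells of common probability $f\le1/2$. Their indicators of emptiness are negatively correlated. Chebyshev's inequality therefore gives
$$\Pr(\text{none is empty at time }n)\le\frac1{m(1-f)^n}\le\frac{e^{2nf}}m.\tag{5.4}$$

*Proof of necessity in Theorems 4.1 and 4.2.* We first show that, in either setting, there are $b>0$ and infinitely many $n$ with a number $x(n)$ satisfying
$$x(n)\ge bn/\ln n,\qquad \nu[x(n),2x(n)]\ge e^{-n\gamma_n/40}.\tag{5.5}$$

If (4.1) fails, there are $c_1\ge1$ and arbitrarily large $x$ with $\nu[x,2x]\ge e^{-c_1x\ln x}$. Otherwise, symmetry and summation over dyadic intervals would give (4.1). Take $n=\lceil40c_1x\ln x\rceil$ and $b=1/(41c_1)$.

If $\nu$ is Laplace and $\gamma_n\ln n\ge80b$ infinitely often, take $x(n)=bn/\ln n$. Then (5.5) holds because $\nu[x,2x]\ge e^{-2x}$ for large $x$.

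To each large $n$ satisfying (5.5), attach a block of $\lceil n^{1/4}\rceil$ cells with
$$\eta_i=4/b,\qquad b_i=n^{1/4},\qquad x_i=x(n).$$
These choices determine $d_i$ and $f_i$, and give $f_i\le d_i\le(\ln n)/(16n)$. The block contributes $O(n^{-1/2}\ln n)$ to the sum in (5.1). By Chebyshev's inequality, it contributes $O(n^{-1/4})$ to $\sum_iP(|u_i|>b_i)$. By (5.4), it has an empty cell at time $n$ except with probability at most $n^{-1/8}$.

Use the blocks of a subsequence $n_k$ so sparse that (5.1) holds and
$$\sum_iP(|u_i|>b_i)<1,\qquad\sum_kn_k^{-1/8}<\infty.$$
For almost every $\theta$, we have $|u_i|\le b_i$ with finitely many exceptions, so $M<\infty$. With positive prior probability there is no exception, and then (5.2) gives $\lambda\ge-4\delta_0$. Hence $\lambda^*\ge-4\delta_0$, and $A_{\delta_0}\subset U$ by (5.3).

Lemma 5.1, the strong law for $\bar z$ and the Borel–Cantelli lemma now show that, almost surely,
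$$\mathbf P_{n_k}A_{\delta_0}\le\exp(-n_k\gamma_{n_k}/40)$$
for all large $k$. ∎

For the ordinary Laplace posterior, the failure can occur at every large sample size, with bounded density ratios.

**Proposition 5.2.** *Let $\nu$ have density $e^{-|t|}/2$ and let $\gamma_n=1$. There is a pair of the above form with the following properties.*

*(i) $1/3\le dF/d\mu\le3$, and $P$-almost every model density is bounded away from $0$ and $\infty$.*

*(ii) $\lambda^*=\lambda(0)$, and the sets $A_\delta$ shrink to $\mu$ in total variation.*

*(iii) Almost surely, $\mathbf P_nU\le e^{-n/40}$ for all large $n$.*

*Proof.* For $k\ge k_0$, use a block of $2^k$ cells with
$$f_i=k4^{-k-1},\qquad b_i=\ln2,\qquad\eta_i=200/k.$$
For large $k_0$, (5.1) and the bounds on $dF/d\mu$ hold. Since $\sum_k2^ke^{-k}<\infty$, almost every $\theta$ has $|u_i|\le200$ with finitely many exceptions. This gives $M<\infty$ and proves (i).

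With positive prior probability, the $u_i$ in any finite number of initial blocks are as small as we please, while all later ones are bounded by $200$. By (5.2), $\lambda^*=0$. Pinsker's inequality then gives (ii).

By (5.4), block $k$ has an empty cell at time $4^k$ except with the summable probability $e^{k/2}2^{-k}$. For $4^{k-1}<n\le4^k$, this cell is also empty at time $n$, and $x_i=4^k/200\le n/50$. Lemma 5.1 gives $\mathbf P_nU\le4e^{-n/20+n/50}$ eventually, which proves (iii). ∎

In this example the prior and the likelihood are both log-concave, and the $A_\delta$ form a weak base in Berk's sense. The posterior nevertheless leaves a weak neighborhood of the best approximation exponentially fast.

### II. A normal mean

*Proof of necessity in Theorem 4.3.* Suppose $ER<\infty=ER^q$. For $k\ge1$, put
$$n_k=\lceil2^{kq}\rceil,\qquad\pi_k=\min\{\Pr(2^k\le R<2^{k+1}),\,1/n_k\}.$$
Then $\sum n_k\pi_k=\infty$. Form blocks of coordinates, block $k$ having $k^2$ members with $g_i=2^k/n_k$. Add one spare coordinate with $g_i=1$. Since $q\ge2$, we have $\sum g_i^2<\infty$.

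Take the sample space $\ell_2$, with $a(x)=x$. Let $\mu$ have independent centered normal coordinates with variances $g_i^2$. Then (1.1) is a normal location model, with $\lambda_0(\theta)=-\frac12\sum g_i^2\theta_i^2$.

Let $X=\pm Re_J$, where the $e_i$ are the unit vectors and the sign is fair and independent. To define $J$, use auxiliary randomization to choose an event of probability $\pi_k$ inside $\{2^k\le R<2^{k+1}\}$. On that event $J$ is uniform on block $k$. Off all these events, $J$ is the spare coordinate.

Then $|a(X)|=R$ and $Ea(X)=0$, so $\lambda=\lambda_0$ and $\lambda^*=0$. For $i$ in block $k$,
$$E|a_i(X)|\le2^{k+1}\pi_k/k^2\le2g_i/k^2.$$
Hence $\sum_i(E|a_i(X)|/g_i)^2<\infty$. The Cauchy–Schwarz inequality gives $N\le C(-\lambda)^{1/2}$, so the pair is admissible.

The events that block $k$ is hit by an observation with index in $(n_{k-1},n_k]$ are independent. Their probabilities are at least $cn_k\pi_k$, so infinitely many of them occur. The probability that some coordinate of block $k$ is hit twice by time $n_k$ is at most $k^{-2}$. Almost surely, then, for infinitely many $k$ some coordinate $i$ of block $k$ has been hit exactly once at time $n=n_k$.

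At such a time, $\rho=|S_{n,i}|/(ng_i)$ lies in $[1,2)$. The posterior is a product measure. Under it, $w=g_i\theta_i\operatorname{sign}S_{n,i}$ has density proportional to
$$\exp\{n(\rho w-w^2/2)-g_i^{-r}|w|^r/r\},$$
and $g_i^{-r}\le2n$. For $w>0$, the exponent is at least $n(w-w^2/2-2w^r)$. Because $r>1$, this exceeds $3c_0n$ on a fixed interval, for some $c_0>0$. On $|w|\le c_0$, the exponent is at most $2c_0n$. Thus
$$\mathbf P_n(|w|\le c_0)\le Ce^{-c_0n}.$$
For $\delta=c_0^2/2$ we have $A_\delta\subset\{|w|\le c_0\}$. Therefore $\liminf_n\mathbf P_nA_\delta=0$ a.s. ∎

*Remark.* Here $F$ is singular to the model, as Berk's setting allows. The moment condition of Theorem 4.3 is sufficient for pairs of finite divergence, by Lemma 2.1, but its necessity within that smaller class is not claimed.

## References

[1] Agapiou, S., Dashti, M. and Helin, T. (2021). Rates of contraction of posterior distributions based on $p$-exponential priors. *Bernoulli* **27** 1616–1642.

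[2] Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27** 536–561.

[3] Berk, R. H. (1970). Consistency a posteriori. *Ann. Math. Statist.* **41** 894–906.

[4] De Blasi, P. and Walker, S. G. (2013). Bayesian asymptotics with misspecified models. *Statist. Sinica* **23** 169–187.

[5] Einmahl, U. and Li, D. (2008). Characterization of LIL behavior in Banach space. *Trans. Amer. Math. Soc.* **360** 6677–6693. arXiv:math/0608687.

[6] Grünwald, P. and Langford, J. (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification. *Mach. Learn.* **66** 119–149.

[7] Grünwald, P. and Mehta, N. (2020). Fast rates for general unbounded loss functions: from ERM to generalized Bayes. *J. Mach. Learn. Res.* **21**(56) 1–80.

[8] Grünwald, P. and van Ommen, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Anal.* **12** 1069–1103.

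[9] Kleijn, B. J. K. and van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.* **34** 837–877.

[10] Langford, J. and Shawe-Taylor, J. (2002). PAC-Bayes & margins. *Adv. Neural Inf. Process. Syst.* **15**.

[11] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

[12] Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Proc. 28th Conf. Learning Theory.*

[13] McAllester, D. (2003). Simplified PAC-Bayesian margin bounds. *Proc. 16th Conf. Learning Theory.*

[14] Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. École Polytechnique.

[15] Ramamoorthi, R. V., Sriram, K. and Martin, R. (2015). On posterior concentration in misspecified models. *Bayesian Anal.* **10** 759–789.

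[16] Shalizi, C. R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. *Electron. J. Stat.* **3** 1039–1074.

[17] van der Vaart, A. W. and van Zanten, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.* **36** 1435–1463.
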